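# On the data rate of model preview in time-varying optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding-horizon control of a time-varying linear plant relies on preview of the model. The number of bits that this preview must carry is studied. The controller measures the state and has $h\ge0$ steps of exact preview. A forecaster, which knows the model but not the state, sends it messages at a finite rate. For bounded, uniformly controllable model families, every rate above an explicit volume-growth exponent $H$ suffices for exponential stability. Given a uniformly observable cost and one longer initial message, the same rates meet any linear-quadratic performance-loss tolerance.

Under two rank conditions, $H$ is exactly the infimal stabilizing rate, even for nonlinear controllers with memory, when the state matrix varies freely in a compact set of non-singular matrices with non-empty interior and the actuator has outages of bounded but unspecified length. As this set shrinks to a matrix with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_n|$, the rate for $m$ inputs tends to $\sum_{j=1}^{n-mh}\log^+|\lambda_1\cdots\lambda_j|$. The classical data-rate theorem involves only the largest of the $n$ terms of this form.

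## I. Introduction

Consider the plant and cost

$$x_{k+1}=A_kx_k+B_ku_k,\qquad x_0=\xi,\tag{1a}$$

$$J=\sum_{k=0}^\infty x_k'Q_kx_k+u_k'R_ku_k,\tag{1b}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The optimal feedback at each time depends on the entire future of the model $(A_k,B_k)$. Sun and Cantoni [1] show that, under uniform controllability and observability, a finite preview gives stability and any specified performance loss. That preview consists of exact real matrices. This leaves open how much information about the future is actually needed.

In this paper, the question is posed as one of data rate. The controller measures the state exactly. At time $k$ it knows the model up to time $k+h-1$. Anything else must come from a forecaster that does not see the state.

Let $\Lambda_j$ be the worst-case open-loop growth rate of $j$-dimensional volumes, in bits per step. Let $q$ be the number of state directions that cannot be cancelled within the exact preview. The main result identifies an exponent

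$$H\le\sum_{j=1}^q\max\{0,\Lambda_j\}\tag{2}$$

with two properties.

- Every rate above $H$ is sufficient for every bounded, uniformly controllable model family (Theorem 1).
- No rate below $H$ is sufficient for plants with full-dimensional uncertainty in $A_k$ and actuator outages of bounded but unspecified length, subject to non-singularity and rank conditions (Theorem 3).

Theorem 2 adds a performance-loss guarantee. Theorem 4 treats the plants of Theorem 3 without outages: decay like $\rho^k$ then costs $\tfrac12q(q+1)\log(1/\rho)$ bits per step, to leading order as $\rho\to0$.

The form of (2) has a heuristic explanation. Over $N$ steps, the $j$th coefficient of the closed-loop characteristic polynomial is uncertain to order $2^{N\Lambda_j}$, and each of $q$ coefficients must be brought to order one. In particular, stable modes affect the rate.

Related work on exact preview appears in [1]–[4], and prediction errors are considered in [5]. Control without preview is studied in [6], [7]. These works do not address the least information required. The classical data-rate theorem [8], [9] concerns the opposite situation, in which the model is known and the *state* is communicated. Its threshold is

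$$\sum_i\log^+|\lambda_i|=\max_j\log^+|\lambda_1\cdots\lambda_j|.$$

See [10] for an exterior-power formula for observation of switched systems, and [11] for a recent version with general sensors. In the results below, the sum in (2) reduces to such a maximum when the forecaster knows the initial state.

The closest work on information about the *model* is [12], where side information about a random actuation gain is valued for scalar plants. A forecaster with limited means of communication appears in repeated games [13], and finite tables of controllers appear in adaptive control [14]. The proofs below use the lifting of [1], [2], the $\varepsilon$-net theorem, and the Gram–Schmidt approach to products of random matrices familiar from [15].

Section II sets out the problem, and Section III reduces it to a lifted system. Stability and performance loss are treated in Sections IV and V. Lower bounds are established in Section VI, and Section VII concludes.

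### Preliminaries

*Notation.* Write $[i:j]$ for the integers from $i$ to $j$, and $u_{[i:j]}$ for the corresponding stacked vector. A prime denotes transposition, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$ the induced norm. Logarithms are to base 2, and $\log^+=\max\{0,\log\}$. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, continued by zeros, and

$$\omega_j(M):=\sigma_1(M)\cdots\sigma_j(M)=\|\wedge^jM\|.$$

A *frame* is a matrix with orthonormal columns. The value of a constant $C$ may change between occurrences.

**Definition 1.** For integers $p,q\ge0$,

$$\Omega_{p,q}(M):=\max\Big\{\prod_{j\in\mathcal J}\omega_j(M)\ :\ \mathcal J\subset[1:q],\ \#\mathcal J\le p\Big\},\tag{3}$$

where the empty product is 1. Further, $e_{p,q}$ is the sum of the $\min\{p,q\}$ largest integers in $[1:q]$.

For $p\ge q$, this gives $\Omega_{p,q}(M)=\prod_{j=1}^q\max\{1,\omega_j(M)\}$ and $e_{p,q}=q(q+1)/2$.

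**Definition 2.** A matrix $Y\in\mathbb R^{q\times p}$, with $p\le q$, is *tame* if $Y=EU$ for a frame $E\in\mathbb R^{q\times p}$ and an upper triangular $U$ with all $|U_{ii}|\le1/2$.

The next two lemmas are proved in the Appendix.

**Lemma 1.** The function $\Omega_{p,q}$ is submultiplicative, and $1\le\Omega_{p,q}(M)\le\max\{1,\|M\|\}^{e_{p,q}}$. The maximum in (3) is attained at a possibly empty interval $\mathcal J$.

**Lemma 2.** Let $U_0,U_1,\ldots\in\mathbb R^{p\times p}$ be upper triangular, with diagonal entries of modulus at most $1/2$ and $\|U_t\|\le\Gamma$. Then $\|U_{t-1}\cdots U_0\|\le C(3/4)^t$, where $C$ depends only on $p$ and $\Gamma$.

The following is the $\varepsilon$-net theorem [16], [17], combined with the finiteness of the Vapnik–Chervonenkis dimension of a semialgebraic family [18].

**Lemma 3.** Let $Z\subset\mathbb R^a\times\mathbb R^b$ be semialgebraic, with sections $Z_z:=\{K:(z,K)\in Z\}$. There is a constant $C$, depending only on $Z$, with the following property. For every Borel probability measure $\mathbf P$ on $\mathbb R^b$ and every $\eta\in(0,1/2]$, some set of at most $C\eta^{-1}\log(1/\eta)$ points meets every $Z_z$ with $\mathbf P(Z_z)\ge\eta$.

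## II. Rate-limited preview

A *model* is a sequence $\mu=(A_k,B_k)_{k\ge0}$. Fix a family $\mathcal M$ of models, an exact preview length $h\ge0$, and a subspace $\mathcal X\subset\mathbb R^n$ of possible initial states. Let $p:=\dim\mathcal X\ge1$. The main case is $p=n$. Smaller $p$ corresponds to a forecaster with partial knowledge of the initial state.

**Definition 3.** A *scheme* comprises finite alphabets $\mathcal S_k$, a forecaster, and a controller:

$$s_k=f_k(\mu)\in\mathcal S_k,\qquad u_k=g_k\big(x_{[0:k]},\,\mu_{[0:k+h-1]},\,s_{[0:k]}\big).$$

The maps $f_k$ are arbitrary. The maps $g_k$ are Borel, and are defined for every message string. The *rate* of the scheme is

$$\limsup_{k\to\infty}\frac1k\sum_{i<k}\log\#\mathcal S_i .$$

The scheme is *stabilizing* if $\sup_k|x_k|<\infty$ for every $\mu\in\mathcal M$ and $\xi\in\mathcal X$. The infimum of the rates of stabilizing schemes is denoted by $r^*(\mathcal M)$.

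This weak notion of stability is used for the lower bounds. The schemes constructed below are exponentially stabilizing. The forecaster has *finite look-ahead* if, for some fixed $T$, each $f_k$ depends only on $\mu_{[0:k+T]}$.

As in [1], let $\Theta_{k,l}:=A_{k+l-1}\cdots A_k$, with $\Theta_{k,0}:=I$, and

$$\mathcal C_{k,l}:=\begin{bmatrix}\Theta_{k+1,l-1}B_k&\cdots&\Theta_{k+l,0}B_{k+l-1}\end{bmatrix}.$$

Then $x_{k+l}=\Theta_{k,l}x_k+\mathcal C_{k,l}u_{[k:k+l-1]}$. In the following assumptions, the constants $\bar a\ge1$, $c>0$, $d\ge1$ and $q\in[0:n]$ are common to all models in $\mathcal M$.

**Assumption 1.** $\|A_k\|\le\bar a$ and $\|B_k\|\le\bar a$ for all $k$.

**Assumption 2.** $\sigma_n(\mathcal C_{k,d})\ge c$ for all $k$.

**Assumption 3.** Either $q=n$, or every $d$ consecutive times include a $k$ with $\sigma_{n-q}(\mathcal C_{k,h})\ge c$.

Assumption 3 always holds with $q=n$. A smaller $q$ records that $n-q$ directions can regularly be cancelled using the exact preview alone.

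Define

$$H(\mathcal M):=\lim_{N\to\infty}\frac1N\log\sup_{\mu\in\mathcal M,\ k\ge0}\Omega_{p,q}(\Theta_{k,N}).\tag{4}$$

By Lemma 1 and subadditivity, the limit exists and equals the infimum over $N$. If $\Lambda_j$ is defined by (4) with $\omega_j$ in place of $\Omega_{p,q}$, then (2) holds.

## III. A lifted reformulation

Let $\ell:=2d+h$, and fix a block length $N>\ell$. Let $\tau_t$ be the first time in $[tN:tN+d-1]$ at which the inequality in Assumption 3 holds, and set $k_t:=\tau_t+h$. The controller can recognize $\tau_t$ when it occurs.

Let $S_t\in\mathbb R^{n\times q}$ be a frame orthogonal to $n-q$ leading left singular vectors of $\mathcal C_{\tau_t,h}$, selected by a fixed Borel rule. If $q=n$, take $\tau_t=tN$ and $S_t=I$.

The controller acts as follows.

1. On $[\tau_t:k_t-1]$, it cancels the component of $\Theta_{\tau_t,h}x_{\tau_t}$ along those singular vectors. This uses only the exact preview, and a linear gain of norm at most $\bar a^h/c$. The result is $x_{k_t}=S_tz_t$, where $z_t:=S_t'\Theta_{\tau_t,h}x_{\tau_t}\in\mathbb R^q$.
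2. It then applies $u_{[k_t:k_t+d-1]}=K_tz_t$. The gain $K_t\in\mathbb R^{md\times q}$ is the entry of a fixed finite table named by the message $s_{tN}$.
3. At all other times, the input is zero.

These phases do not overlap, because $k_t+d<tN+\ell<(t+1)N$. If $q=0$, then $x_{k_0}=0$ and no messages are needed. So suppose that $q\ge1$.

**Lemma 4.** Under Assumptions 1–3,

$$z_{t+1}=G_t(K_t-K_t^\circ)z_t,\tag{5}$$

where $G_t\in\mathbb R^{q\times md}$ and $K_t^\circ\in\mathbb R^{md\times q}$ depend only on the model before time $(t+1)N+d+h$. Moreover,

$$\|K_t^\circ\|\le\bar a^d/c,\qquad \Omega_{p,q}(G_t)\le C\,\Omega_{p,q}(\Theta_{tN+\ell,N-\ell}),\tag{6}$$

with $C$ independent of $N$, $t$ and $\mu$.

*Proof.* Write $\mathcal C=\mathcal C_{k_t,d}$, and set

$$K_t^\circ:=-\mathcal C'(\mathcal C\mathcal C')^{-1}\Theta_{k_t,d}S_t,\qquad G_t:=S_{t+1}'\Theta_{k_t+d,\;k_{t+1}-k_t-d}\,\mathcal C .$$

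Then $x_{k_t+d}=\mathcal C(K_t-K_t^\circ)z_t$. The input vanishes from that time until $\tau_{t+1}$, which gives (5). Assumptions 1 and 2 bound $K_t^\circ$. Finally, $G_t$ is $\Theta_{tN+\ell,N-\ell}$ multiplied on each side by a matrix whose norm is bounded independently of $N$. Lemma 1 then gives the second bound in (6). ∎

The matrix $K_t^\circ$ is a deadbeat gain, of the kind underlying the terminal penalty in [1]. The controller is not assumed to know either $K_t^\circ$ or $G_t$, so a single table must serve for all of their possible values.

## IV. Closed-loop stability

The matrix in (5) is not made small in norm. Instead, it is made triangular with small diagonal, relative to a moving frame that only the forecaster needs to track. The next lemma measures the set of gain errors for which this happens.

**Lemma 5.** Let $0\le p\le q$ and $\nu\ge1$. There exists $\gamma=\gamma(p,q,\nu)>0$ such that, for every $G\in\mathbb R^{q\times\nu}$, the set

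$$\{W\in\mathbb R^{\nu\times p}:\ \text{each column of }W\text{ has norm at most }1,\text{ and }GW\text{ is tame}\}$$

has Lebesgue measure at least $\gamma/\Omega_{p,q}(G)$.

*Proof.* The proof is by induction on $p$. For $p=0$ the measure is 1 by convention.

If $\|G\|\le1$, then QR factorization shows that $GW$ is tame whenever the columns of $W$ have norm at most $1/2$. The claim follows in this case, since $\Omega_{p,q}\ge1$.

Otherwise, let $\kappa\in[1:q]$ be the number of singular values $\sigma_i$ of $G$ that exceed 1, and put $b:=1/(2\sqrt\nu)$. In a basis of right singular vectors, consider first columns $w$ with

$$|w_i|\le\frac b{\max\{1,\sigma_i\}}\quad(i\in[1:\nu]),\qquad |w_1|\ge\frac b{2\sigma_1}.$$

These form a set of measure $(2b)^\nu/(2\omega_\kappa(G))$. For each of them, $|w|\le1/2$, and $y:=Gw$ satisfies $b/2\le|y|\le1/2$.

Let $S\in\mathbb R^{q\times(q-1)}$ be a frame orthogonal to $y$, and put $G_1:=S'G$. Clearly $\omega_j(G_1)\le\omega_j(G)$. Also, for every $\zeta\in\wedge^j\mathbb R^\nu$,

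$$|y|\,|(\wedge^jG_1)\zeta|=|y\wedge(\wedge^jG)\zeta|=|(\wedge^{j+1}G)(w\wedge\zeta)|\le\omega_{j+1}(G)\,|w|\,|\zeta| .$$

Hence $\omega_j(G_1)\le\omega_{j+1}(G)/b$.

Use the first bound for $j<\kappa$ and the second for $j\ge\kappa$. The indices that appear on the right are then distinct, and none equals $\kappa$. Therefore

$$\omega_\kappa(G)\,\Omega_{p-1,q-1}(G_1)\le b^{1-p}\,\Omega_{p,q}(G).\tag{7}$$

If $G_1W_1=E_1U_1$ is tame, then so is

$$G\begin{bmatrix}w&W_1\end{bmatrix}=\begin{bmatrix}y/|y|&SE_1\end{bmatrix}\begin{bmatrix}|y|&y'GW_1/|y|\\0&U_1\end{bmatrix}.$$

By the induction hypothesis and (7), the admissible $W_1$ have measure at least

$$\gamma(p-1,q-1,\nu)\,b^{p-1}\,\omega_\kappa(G)/\Omega_{p,q}(G).$$

Integration over $w$ completes the proof. ∎

**Lemma 6.** Let $1\le p\le q$, $\nu\ge1$ and $\bar k>0$. For every $\bar\omega\ge2$ there is a table $\mathcal K\subset\mathbb R^{\nu\times q}$, with

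$$\#\mathcal K\le C\,\bar\omega\log\bar\omega,$$

that has the following property. Whenever $G\in\mathbb R^{q\times\nu}$ satisfies $\Omega_{p,q}(G)\le\bar\omega$, $\|K^\circ\|\le\bar k$, and $E\in\mathbb R^{q\times p}$ is a frame, the matrix $G(K-K^\circ)E$ is tame for some $K\in\mathcal K$. The constant $C$ depends only on $p,q,\nu,\bar k$.

*Proof.* Let $K$ have independent standard Gaussian entries. Then so does $KE$. On the set of matrices whose columns have norm at most 1, the density of $(K-K^\circ)E$ is therefore at least

$$(2\pi)^{-\nu p/2}\exp\big(-p(1+\bar k)^2/2\big).$$

By Lemma 5, $G(K-K^\circ)E$ is tame with probability at least $\gamma_1/\bar\omega$, where $\gamma_1\in(0,1]$ depends only on $p,q,\nu,\bar k$. By the Tarski–Seidenberg theorem, the set of $((G,K^\circ,E),K)$ for which this matrix is tame is semialgebraic. This set does not depend on $\bar\omega$. Apply Lemma 3 with $\eta=\gamma_1/\bar\omega$. ∎

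**Theorem 1.** Under Assumptions 1–3, $r^*(\mathcal M)\le H(\mathcal M)$. More precisely, for every $r>H(\mathcal M)$ there is a scheme of rate at most $r$, with finite look-ahead and a controller that is linear in the measured states, such that

$$|x_k|+|u_k|\le C\rho^k|\xi|\qquad(k\ge0,\ \mu\in\mathcal M,\ \xi\in\mathcal X)\tag{8}$$

for some constants $C$ and $\rho<1$.

*Proof.* The case $q=0$ was settled in Section III. Otherwise put $\bar p:=\min\{p,q\}$, and note that $\Omega_{\bar p,q}=\Omega_{p,q}$.

Let $\bar\omega$ be the larger of 2 and the supremum, over $t$ and $\mu$, of the bound on $\Omega_{p,q}(G_t)$ in (6). Take $\mathcal K$ from Lemma 6, with $\bar p$ in place of $p$, $\nu=md$ and $\bar k=\bar a^d/c$. One table index is sent per block. By (4),

$$\limsup_{N\to\infty}\frac1N\log\#\mathcal K\le H(\mathcal M).\tag{9}$$

Fix $N$ so that the rate is at most $r$.

As $\xi$ ranges over $\mathcal X$, the vector $z_0$ ranges over a subspace of dimension at most $\bar p$. The forecaster can compute this subspace from the model. It chooses a frame $E_0\in\mathbb R^{q\times\bar p}$ whose range contains it. Given $E_t$, it uses Lemma 6 to choose $K_t\in\mathcal K$ and a factorization

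$$G_t(K_t-K_t^\circ)E_t=E_{t+1}U_t$$

as in Definition 2. By Lemma 4, this needs only finite look-ahead.

It follows from (5) that

$$z_t=E_tU_{t-1}\cdots U_0E_0'z_0 .$$

Since $N$ is fixed and $\mathcal K$ is finite, $\|U_t\|$ is bounded uniformly in $t$ and $\mu$. Lemma 2 gives $|z_t|\le C(3/4)^t|\xi|$. States and inputs between $k_t$ and $k_{t+1}$ are bounded by $C|z_t|$, and those before $k_0$ by $C|\xi|$. This proves (8). ∎

**Remark 1.** For $h=0$, the controller is a look-up table of gains and uses no model data at all. For every $h$, it depends on $\mathcal X$ only through $p$. A forecaster that is told $\xi$ can therefore stabilize every initial state at the rate for $p=1$.

**Remark 2.** Suppose that the model is a stationary ergodic process in $\mathcal M$, with base-2 Lyapunov exponents $\chi_1\ge\dots\ge\chi_n$, and that messages may have variable length. The forecaster can announce $\lceil\log\Omega_{p,q}(G_t)\rceil$ in $O(\log N)$ bits, and then use the table for that value. The mean number of bits per step is at most

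$$\frac1N\mathbf E\log\Omega_{p,q}(\Theta_{0,N-\ell})+O\Big(\frac{\log N}N\Big).$$

For $p=n$, this tends to $\sum_{j=1}^q\max\{0,\chi_1+\dots+\chi_j\}$, by the Furstenberg–Kesten theorem [19] and bounded convergence.

## V. Bounded performance loss

Take $\mathcal X=\mathbb R^n$, and let the weights in (1b) be given. Let $V_\mu(\xi)$ be the least cost with full knowledge of the model. As in [1], the performance loss is $\beta(\xi):=J-V_\mu(\xi)$.

**Assumption 4.** For all $k$ and all $\mu\in\mathcal M$,

$$0\preceq Q_k\preceq\bar aI,\qquad cI\preceq R_k\preceq\bar aI,\qquad \sum_{i=0}^d\Theta_{k,i}'Q_{k+i}\Theta_{k,i}\succeq cI.$$

Since $\Theta_{k,i}x_k=x_{k+i}-\mathcal C_{k,i}u_{[k:k+i-1]}$, Assumptions 1 and 4 imply that every trajectory satisfies

$$|x_k|^2\le C\sum_{i=k}^{k+d}\big(x_i'Q_ix_i+u_i'R_iu_i\big).\tag{10}$$

In particular, a scheme whose cost is always finite is stabilizing.

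**Theorem 2.** Under Assumptions 1–4, let $r>H(\mathcal M)$ and $\bar\beta>0$. There is a scheme of rate at most $r$, with finite look-ahead and a linear controller, such that $\beta(\xi)\le\bar\beta|\xi|^2$ for all $\mu\in\mathcal M$ and $\xi\in\mathbb R^n$. The length of its first message depends on $\bar\beta$.

*Proof.* Deadbeat control gives $V_\mu(\xi)\le C|\xi|^2$. Consider the problem over $T+d$ steps with zero terminal penalty. Its optimal trajectory has the form $x_k=X_k\xi$, and costs at most $V_\mu(\xi)$.

Summing (10) over $k<T$, and over an orthonormal basis of initial states, gives $\sum_{k<T}\|X_k\|^2\le C$, with $C$ independent of $T$ and $\mu$. Thus $\|X_{k^*}\|^2\le C/T$ for some $k^*<T$.

Follow this optimal input until time $k^*$. Then steer to zero in $d$ steps, and apply zero input afterwards. This defines $u_{[0:T+d-1]}=F\xi$ with $x_{T+d}=0$ and cost at most $V_\mu(\xi)+(C/T)|\xi|^2$. Since $R_k\succeq cI$, the norm $\|F\|$ is bounded uniformly in $\mu$. Fix $T$ so that $C/T\le\bar\beta/2$.

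The first message names a point $\hat F$ of a finite grid with $\|\hat F-F\|\le\varepsilon\le1$, and the controller applies $\hat F\xi$. This changes the cost of the first $T+d$ steps by at most $C_T\varepsilon|\xi|^2$, and leaves $|x_{T+d}|\le C_T\varepsilon|\xi|$.

The family shifted by $T+d$ steps satisfies Assumptions 1–3, and its exponent is at most $H(\mathcal M)$. Apply Theorem 1 to it. By (8), the remaining cost is at most $C|x_{T+d}|^2$, with $C$ independent of $\varepsilon$. A sufficiently small $\varepsilon$ gives the result, since the first message does not affect the rate. ∎

## VI. The least rate

The bound in Theorem 1 cannot be tight for every family, since a single known model needs no messages. It is now shown to be exact for a class of uncertain plants with actuator outages.

**Assumption 5.** The set $\mathcal A\subset\mathbb R^{n\times n}$ is compact, has non-empty interior, and consists of non-singular matrices. The matrix $B\in\mathbb R^{n\times m}$ and the integer $L$ are such that

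$$\operatorname{rank}\mathcal C_{0,L}=n,\qquad\operatorname{rank}\mathcal C_{0,h}=mh$$

whenever all $A_k\in\mathcal A$ and all $B_k=B$.

Throughout this section, $q:=n-mh$. Note that $h\le L$. In each of the following families, the $A_k\in\mathcal A$ are arbitrary and $B_k\in\{0,B\}$. A step is *active* if $B_k=B$.

- In $\mathcal D^{(d)}$, every window of $d$ steps contains $L$ consecutive active steps.
- The family $\mathcal D:=\bigcup_{d\ge L}\mathcal D^{(d)}$ has outages of bounded but unspecified length.
- In $\mathcal D_N\subset\mathcal D^{(N+L)}$, step $k$ is active exactly when $(k\bmod N)<L$.
- In $\mathcal D_{\rm on}$, every step is active.

By compactness and non-singularity, each $\mathcal D^{(d)}$ satisfies Assumptions 1–3. All of these families have the same exponent (4), namely

$$H(\mathcal A)=\inf_{l\ge1}\frac1l\log\max_{A_0,\dots,A_{l-1}\in\mathcal A}\Omega_{p,q}(A_{l-1}\cdots A_0).\tag{11}$$

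The lower bounds come from following several trajectories at once. Fix a non-empty interval $\mathcal J=[\kappa-p_0+1:\kappa]\subset[1:q]$ with $p_0\le p$. For a matrix $Y$ with columns $y_1,\dots,y_{p_0}$, define

$$v_i(Y):=|y_1\wedge\dots\wedge y_i|,\qquad\Phi(Y):=\prod_{j=1}^\kappa v_{\min\{j,p_0\}}(Y).$$

The following properties are immediate from those of volume.

- $\Phi$ is positive exactly on the matrices of full column rank.
- $\Phi$ is homogeneous of degree $e:=\sum_{j\in\mathcal J}j$, and $\Phi(Y)\le\|Y\|^e$.
- Left multiplication by a frame preserves $\Phi$, and orthogonal projection does not increase it.
- $\Phi(YU)=\Phi(Y)\Phi(U)$ for square upper triangular $U$.

**Lemma 7.** Let $\kappa\le n_0\le n$, let $D\in\mathbb R^{n_0\times n_0}$ be non-singular, and let $0<\theta<1$. Suppose that $W\in\mathbb R^{n_0\times p_0}$ has independent Gaussian entries with unit variance and arbitrary means. Then

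$$\mathbf E\,\Phi(DW)^{-\theta}\le\Big(\frac2{1-\theta}\Big)^{n^2}\prod_{j\in\mathcal J}\omega_j(D)^{-\theta}.$$

*Proof.* By orthogonal invariance, take $D=\operatorname{diag}(\sigma_1,\dots,\sigma_{n_0})$, with the $\sigma_l$ in decreasing order. For $j\in[1:\kappa]$, let $I_j:=[\max\{1,j-p_0+1\}:j]$. Let $\Delta_j$ be the minor of $W$ on the rows $I_j$ and the first $\min\{j,p_0\}$ columns.

A volume is at least the modulus of any one of its minors, so

$$v_{\min\{j,p_0\}}(DW)\ge|\Delta_j|\prod_{l\in I_j}\sigma_l .$$

Each $l\le\kappa$ lies in $\min\{p_0,\kappa-l+1\}$ of the sets $I_j$. This is also the exponent of $\sigma_l$ in $\prod_{j\in\mathcal J}\omega_j(D)$. Hence

$$\Phi(DW)\ge\prod_{j\in\mathcal J}\omega_j(D)\ \prod_{j=1}^\kappa|\Delta_j|.\tag{12}$$

Let $w_1,w_2,\ldots\in\mathbb R^{p_0}$ be the rows of $W$. For $l\in[2-p_0:0]$, let $w_l$ be the standard basis vector with index $p_0+l$. Then, for every $j\in[1:\kappa]$,

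$$|\Delta_j|=|\det(w_{j-p_0+1},\dots,w_j)|=\prod_{l\in I_j}\operatorname{dist}\big(w_l,\ \operatorname{span}\{w_{j-p_0+1},\dots,w_{l-1}\}\big).$$

Fix $l$, and let $j$ run from $l$ to $\min\{l+p_0-1,\kappa\}$. The orthogonal complements of these spans increase with $j$, and the one with index $j$ has dimension at least $j-l+1$. So there are orthonormal vectors $f_{l,j}$, one in each complement, that depend only on the earlier rows. The corresponding distance is at least $|f_{l,j}'w_l|$.

Given the earlier rows, the variables $f_{l,j}'w_l$ are independent Gaussians with unit variance. Any such variable $g$ satisfies

$$\mathbf E|g|^{-\theta}\le1+\frac1{\sqrt{2\pi}}\int_{-1}^1|t|^{-\theta}\,dt\le\frac2{1-\theta}.$$

Integrate out the rows in the order $l=\kappa,\dots,1$. There are at most $n^2$ factors in all, so (12) gives the result. ∎

Now fix a controller and a message string, and let the model be random. The $B_k$ are deterministic, and the $A_k$ are independent. Let $X_0\in\mathbb R^{n\times p_0}$ be a frame with columns in $\mathcal X$. Let $X_k$ collect the states at time $k$ that result from these $p_0$ initial states. Define

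$$\mathcal V_k:=\sum_{i=\max\{0,k-h\}}^{k-1}\operatorname{range}(\Theta_{i+1,k-i-1}B_i),\qquad\varphi_k:=\Phi(P_kX_k),$$

where $P_k$ is the orthogonal projector onto $\mathcal V_k^\perp$. Thus $P_k$ removes the effect of the last $h$ inputs. Its rank is at least $q$, and $\varphi_0=1$.

Fix a ball $\mathbb B\subset\mathcal A$. Let $b_0$ bound the ratio of the uniform density on $\mathbb B$ to the standard Gaussian density on $\mathbb R^{n\times n}$, and set

$$c_\theta:=b_0\Big(\frac2{1-\theta}\Big)^{n^2}.$$

**Lemma 8.** Suppose that $A_k/\alpha$ is uniformly distributed on $\mathbb B$, for some $\alpha>0$. Then

$$\mathbf E\varphi_{k+1}^{-\theta}\le c_\theta\,\alpha^{-\theta e}\,\mathbf E\varphi_k^{-\theta}.\tag{13}$$

Suppose also that $\alpha=1$, that $B_i=0$ for $i\in[k-h:k+l]$, and that $D:=\Theta_{k+1,l}$ is deterministic and non-singular. Then

$$\mathbf E\varphi_{k+l+1}^{-\theta}\le c_\theta\prod_{j\in\mathcal J}\omega_j(D)^{-\theta}\ \mathbf E\varphi_k^{-\theta}.\tag{14}$$

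*Proof.* Assume that $\varphi_k>0$ almost surely, since otherwise there is nothing to prove. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $A_0,\dots,A_{k-1}$. Because the message string is fixed, the inputs at time $i$ are $\mathcal F_{i+h}$-measurable.

Condition on $\mathcal F_k$. In each case below, the quantity to be bounded is an explicit non-negative function of $A_k$. At the cost of the factor $b_0$, the matrix $A_k/\alpha$ may then be taken to be standard Gaussian.

First let $h\ge1$. Let $\mathcal W\subset\mathcal V_k$ be the sum that defines $\mathcal V_k$, restricted to $i\ge k-h+1$. Let $Y$ be the orthogonal projection of $X_k$ onto $\mathcal W^\perp$. Only inputs up to time $k-h$ contribute to $Y$, so $Y$ is $\mathcal F_k$-measurable. Also $\Phi(Y)\ge\varphi_k$.

Write $Y=EU$, where $E$ is a frame orthogonal to $\mathcal W$ and $U$ is upper triangular. Since $\mathcal V_{k+1}=A_k\mathcal W+\operatorname{range}B_k$,

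$$\varphi_{k+1}=\Phi(P_{k+1}A_kE)\,\Phi(U)\ge\Phi(P_{k+1}A_kE)\,\varphi_k.$$

Under the Gaussian law, $A_kE$ is independent of the restriction of $A_k$ to $\mathcal W$, and that restriction determines $P_{k+1}$. Given $P_{k+1}$, the matrix $P_{k+1}A_kE/\alpha$ is therefore standard Gaussian in a space of dimension at least $q\ge\kappa$. Lemma 7 with $D=\alpha I$ gives (13).

For $h=0$, write $X_k=EU$. The inputs at time $k$ are $\mathcal F_k$-measurable, so $X_{k+1}=(A_kE+M)U$ for an $\mathcal F_k$-measurable matrix $M$. Lemma 7 allows arbitrary means, and again gives (13).

Under the additional hypotheses, $P_k=P_{k+l+1}=I$. Writing $X_k=EU$ gives $X_{k+l+1}=D(A_kE)U$, and Lemma 7 yields (14). ∎

The next lemma accounts for the dependence of the actual messages on the model.

**Lemma 9.** Let the random model take values in $\mathcal M$, and let $N\ge1$. Suppose that

$$\mathbf E\varphi_{tN}^{-\theta}\le2^{-tN\eta}$$

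for every controller, every fixed message string, and every $t$. Then $r^*(\mathcal M)\ge\eta$.

*Proof.* Consider a scheme with rate less than $\eta$. Let $\Psi_t$ be the sum of $\varphi_{tN}^{-\theta}$ over all strings $s_{[0:tN-1]}$. Then $\sum_t\mathbf E\Psi_t<\infty$, so $\Psi_t\to0$ almost surely.

Choose a model for which this holds. The string sent by the forecaster contributes one term of $\Psi_t$. Along the actual trajectories, therefore, $\|X_{tN}\|^e\ge\varphi_{tN}\to\infty$. At least one of the $p_0$ trajectories is unbounded, so the scheme is not stabilizing. ∎

**Theorem 3.** Under Assumption 5, with $q=n-mh$,

$$r^*(\mathcal D)=H(\mathcal A).\tag{15}$$

Moreover, there is a constant $C$ such that, for all $N>L+h+1$,

$$H(\mathcal A)-C\frac{\log N}N\le r^*(\mathcal D_N)\le H(\mathcal A).\tag{16}$$

*Proof.* Write $H=H(\mathcal A)$. The upper bound in (16) is Theorem 1.

For the lower bound, assume that $H>0$, and let $\ell_0:=L+h+1$. By (11), some product $D$ of $N-\ell_0$ matrices from $\mathcal A$ satisfies $\Omega_{p,q}(D)\ge2^{(N-\ell_0)H}$. By Lemma 1, the maximum that defines $\Omega_{p,q}(D)$ is attained at a non-empty interval $\mathcal J$. Use this interval to define $\Phi$.

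In each period of length $N$, let the first $\ell_0$ matrices $A_k$ be independent and uniform on $\mathbb B$. Let the remaining ones be the factors of $D$. Apply (13) to the first $\ell_0-1$ steps of the period, and (14) to the rest. This gives

$$\mathbf E\varphi_{tN}^{-\theta}\le\Big(c_\theta^{\ell_0}\,2^{-\theta(N-\ell_0)H}\Big)^t.$$

With $\theta=1-1/N$, Lemma 9 yields

$$r^*(\mathcal D_N)\ge\Big(1-\frac1N\Big)\Big(1-\frac{\ell_0}N\Big)H-\frac{\ell_0}N\log\big(b_0(2N)^{n^2}\big).$$

This proves (16). Since $\mathcal D_N\subset\mathcal D$ for every such $N$, it also gives $r^*(\mathcal D)\ge H$.

It remains to construct one scheme for all of $\mathcal D$. Given $r>H$, use alphabets that carry $\lfloor r(k+1)\rfloor-\lfloor rk\rfloor$ bits at time $k$. The forecaster first sends, in unary, the least $d$ with $\mu\in\mathcal D^{(d)}$.

By (9), there is a block length $N(d)$ for which a table index for $\mathcal D^{(d)}$ needs at most $\lfloor rN(d)\rfloor$ bits. Any $N(d)$ consecutive steps carry at least this many bits. The input is kept at zero until $N(d)$ steps after $d$ has been received. The scheme of Theorem 1 is then started, with each index sent during the preceding block. Since $\mathcal D^{(d)}$ is shift invariant, the state decays exponentially, with constants that depend on $d$. Hence $r^*(\mathcal D)\le r$. ∎

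For a small uncertainty set, the rate can be read from the eigenvalues.

**Corollary 1.** Let $(A,B)$ be controllable, with $A$ non-singular and $\operatorname{rank}[B\ \cdots\ A^{h-1}B]=mh$. Order the eigenvalues of $A$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Let $\mathcal A$ be the closed ball of radius $\delta>0$ about $A$. As $\delta\to0$, the rate $r^*(\mathcal D)$ tends to the sum of the $\min\{p,q\}$ largest of the numbers

$$\log^+|\lambda_1\cdots\lambda_j|,\qquad j\in[1:q].$$

In particular, when every initial state is allowed,

$$\lim_{\delta\to0}r^*(\mathcal D)=\sum_{j=1}^{n-mh}\log^+|\lambda_1\cdots\lambda_j|.\tag{17}$$

*Proof.* For small $\delta$, Assumption 5 holds with $L=n$. By Gelfand's formula for $\wedge^jA$, the claimed limit equals $H_0:=\lim_l l^{-1}\log\Omega_{p,q}(A^l)$. Since $A\in\mathcal A$, it follows that $H(\mathcal A)\ge H_0$. By (11) and continuity,

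$$\limsup_{\delta\to0}H(\mathcal A)\le\frac1l\log\Omega_{p,q}(A^l)$$

for every $l$. Let $l\to\infty$, and apply (15). ∎

**Remark 3.** For $p=1$ and $h=0$, the limit is the classical threshold $\sum_i\log^+|\lambda_i|$. As an example, take $m=1$ and eigenvalues $8,2,\tfrac12,\tfrac14$. The classical threshold is 4 bits per step. For $h=0,1,2,3,4$, formula (17) gives $11,10,7,3,0$ bits per step, respectively.

Without outages, the same growth law governs fast decay. Let $r^*_\rho$ be the infimal rate of schemes for which $\sup_k\rho^{-k}|x_k|<\infty$ for all $\mu\in\mathcal D_{\rm on}$ and $\xi\in\mathcal X$.

**Theorem 4.** Under Assumption 5, with $q=n-mh\ge1$, there is a constant $C$ such that, for all $\rho\in(0,1/4]$,

$$e_{p,q}\log\frac1\rho-C\log\log\frac1\rho\ \le\ r_\rho^*\ \le\ e_{p,q}\log\frac1\rho+C.$$

Here $e_{p,q}=q(q+1)/2$ when $p=n$, and $e_{p,q}=q$ when $p=1$.

*Proof.* Put $\alpha:=1/\rho$. In the variables $\alpha^kx_k$ and $\alpha^{k+1}u_k$, the task is to stabilize the family with $A_k\in\alpha\mathcal A$ and $B_k=B$. This family satisfies Assumptions 1–3. By Lemma 1, its exponent is at most

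$$e_{p,q}\Big(\log\alpha+\max_{A\in\mathcal A}\log^+\|A\|\Big).$$

Theorem 1 gives the upper bound.

For the lower bound, let $\mathcal J$ consist of the $\min\{p,q\}$ largest integers in $[1:q]$, so that $e=e_{p,q}$. Let all $A_k/\alpha$ be independent and uniform on $\mathbb B$. By (13), and Lemma 9 with $N=1$,

$$r_\rho^*\ge\theta\,e_{p,q}\log\alpha-\log c_\theta .$$

Take $\theta=1-1/\log\alpha$, for which $c_\theta=b_0(2\log\alpha)^{n^2}$. ∎

## VII. Conclusion

For bounded, uniformly controllable model families, exact preview can be replaced by messages at any rate above the volume-growth exponent (4). With a uniformly observable cost, tightening the performance-loss tolerance lengthens the first message and the look-ahead, but does not raise this sufficient rate. Under Assumption 5, the exponent is the exact stabilization threshold for outages of bounded but unspecified length, and it gives the leading term for fast decay without outages.

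The gain tables are obtained by a probabilistic argument, and the transient constants may be large near the threshold. The least rate for a fixed outage bound is determined only up to the error in (16). The least rate for uncertainty sets without interior remains open.

## Appendix

*Proof of Lemma 1.* Each $\omega_j=\|\wedge^j(\cdot)\|$ is submultiplicative. So is each product in (3), and hence so is their maximum. The empty set gives the lower bound, and $\omega_j(M)\le\|M\|^j$ gives the upper bound.

The sequence $\omega_j(M)$ is non-decreasing while $\sigma_j(M)\ge1$, and non-increasing afterwards. For each $i\le q$, the $i$ largest of its first $q$ terms can therefore be taken at consecutive indices. ∎

*Proof of Lemma 2.* Let $D:=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{p-1})$, with $0<\varepsilon\le1$. The $(i,j)$ entry of $D^{-1}U_tD$ is $\varepsilon^{j-i}(U_t)_{ij}$. Thus $\|D^{-1}U_tD\|\le\tfrac12+p\varepsilon\Gamma$, which is at most $3/4$ for small $\varepsilon$. It follows that $\|U_{t-1}\cdots U_0\|\le\varepsilon^{1-p}(3/4)^t$. ∎
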